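# A Short Proof of the Pass–Space Tradeoff for Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang showed that metric facility location on $n$ points has a randomized $3(\ell-1)$ pass streaming algorithm with approximation ratio $O(\ell)$ and space $\tilde O(k^*n^{2/\ell})$, where $k^*$ is the number of facilities in the output. We give a short, self-contained proof of this theorem, using a different algorithm and obtaining a smaller space bound.

Opening costs may be arbitrary nonnegative numbers. As in Chang's theorem, we assume that the distance between two stored points can be evaluated. For every integer $r\ge1$, our algorithm makes at most $3r$ passes. With probability at least $1-1/n$, it outputs a $24r$-approximate solution using $O(k^*n^{1/r}\log n)$ words of memory. The proof analyzes a random-order opening rule of Peng and Tang on a sample, and bounds the opening costs by a single telescoping sum.

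## 1 Introduction

An instance of facility location is a metric space $(X,d)$ on $n\ge2$ points, with an opening cost $f_i\ge0$ for each $i\in X$. For $Y,G\subseteq X$, write

$$\operatorname{cost}(Y,G)=\sum_{i\in G}f_i+\sum_{x\in Y}d(x,G),$$

where $d(x,G)$ is the distance from $x$ to the nearest point of $G$, and $d(x,\emptyset)=\infty$. The goal is to choose $F\subseteq X$ minimizing $\operatorname{cost}(X,F)$. We call the minimum OPT.

In the pass-efficient model, the points and their costs are listed in an arbitrary fixed order and can only be read sequentially. The algorithm knows $n$ and can evaluate the distance between two points that it holds. We measure space in words, each holding a point or a number.

A good solution may need $\Omega(n)$ facilities, so Chang [2] measured space against the size $k^*$ of the solution returned. His main theorem says that, for $\ell\ge2$, an algorithm with $3(\ell-1)$ passes achieves cost $O(\ell)\,\mathrm{OPT}$ with probability at least $1-1/n$, in space

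$$O\big(k^*n^{2/\ell}\log^2 n\,\log(\max_i f_i)\big).$$

### 1.1 Our Results and Techniques

Chang's algorithm works in rounds. Each round opens facilities for a sample, discards the points that these facilities serve well, and leaves the rest to later rounds. We keep this outline and replace the contents of a round.

The analysis of a round in [2] uses four tools:

- an offline approximation algorithm;
- a rounding of the opening costs into classes;
- a sampling lemma of Charikar, O'Callaghan and Panigrahy [3], which transfers the cost of a solution from the sample to the input;
- a selection routine analyzed with Chernoff bounds.

It also treats rounds that open many facilities separately from rounds that open few.

We need none of these. Sampled points are examined one at a time. Each opens at most one facility, by comparing its current service distance with a bid that rises over time. Every input point has a bid, whether or not it is sampled, so we can analyze the input directly. The expected amount that a point spends in one step is at most the increase in its bid, and so its spending telescopes. Moreover, if many points still wish to open a facility at the end, then many facilities have probably been opened already. These two observations control the cost and the memory, respectively.

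#### 1.1.1 Summary of Results

1. In Section 2, we obtain ratio $24r$ with at most $3r$ passes and $O(k^*n^{1/r}\log n)$ words, with probability at least $1-1/n$. Taking $r=\ell-1$ gives the guarantee of Chang's theorem, since $1/(\ell-1)\le2/\ell$.
2. In Section 2.1, we analyze the three pass subroutine on which the algorithm rests. Apart from elementary probability, no outside result is used.

### 1.2 Related Work

The outer loop is Chang's [2]. This includes using three passes per round, taking the best of $O(\log n)$ trials, and letting the sample grow with the number of open facilities. He built on Indyk's $k$-median algorithm [7], which clusters a sample and sets the farthest points aside. We know of no other proof of Chang's tradeoff.

The principle that a greedy process on a random sample leaves few elements undecided is also well known. It underlies the sample-and-prune method of Kumar et al. [8] and the multiple pass simulation of a random greedy algorithm by Ahn et al. [1]. Lemma 5(b) below is an instance of it.

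Other streaming results give different guarantees. Fotakis [5] gave a one pass algorithm with constant expected ratio that stores only its currently open facilities. It also closes facilities, so its memory depends on intermediate solutions as well as the final one. Czumaj et al. [4] estimate the optimal cost for Euclidean inputs with uniform opening costs.

### 1.3 Review of random-order opening rules

Meyerson [9] introduced online facility location and obtained a constant expected ratio when the clients arrive in random order. For nonuniform costs, his expected opening costs telescope across cost classes. Huang and Jiang [6] gave a deterministic rule for uniform costs, with a threshold that rises over time. They analyze it through the first arrival in each optimal cluster.

Peng and Tang [10] extended this approach to nonuniform costs. The client $x$ arriving at time $t$ finds a facility $i$ minimizing $d(x,i)+\lambda_tf_i$, where $\lambda_t$ is nondecreasing in $t$. It opens $i$ if its current service distance is at least this minimum. They prove a competitive ratio below $4.2674$, using an upper-envelope decomposition and a separate treatment of each cluster's first client.

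We use the rule of Peng and Tang, with a different sequence $\lambda_t$ and a strict comparison, and we use the first-arrival argument of Huang and Jiang. What we add is a short analysis of the rule when it is stopped after a sample, and its use in the streaming algorithm. Unlike those authors, we do not optimize constants or bound the online connection cost.

## 2 The Algorithm: Sample-and-Bid

**Theorem 1.** *For every integer $r\ge1$, algorithm **Sample-and-Bid** makes at most $3r$ passes. With probability at least $1-1/n$, it outputs a solution of cost at most $24r\cdot\mathrm{OPT}$ and uses $O(k^*n^{1/r}\log n)$ words of memory, where $k^*$ is the number of facilities in that solution.*

**Remark.** We may assume that $r\le\lceil\log_2n\rceil$. For larger $r$, run the algorithm with $r=\lceil\log_2n\rceil$, for which $n^{1/r}\le2$.

The algorithm maintains a set $F$ of open facilities and a set $Y$ of points still to be served. It calls a subroutine **Trial**$(Y,s)$, described in Section 2.1, which makes three passes and uses $O(s)$ words.

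A trial returns a nonempty set $G\subseteq X$ of facilities and a set $Y'\subseteq Y$ of postponed points, together with the numbers $|Y'|$ and $\operatorname{cost}(Y\setminus Y',G)$. The set $Y'$ is described implicitly, by a test of $O(|G|)$ words that is applied to points of $Y$. If $s=|Y|$, then $Y'=\emptyset$. The following lemma is proved in Section 2.1.

**Lemma 2.** *Let $Y\subseteq X$ have $m$ points, and let $1\le s\le m$. With probability at least $1/2$, the output of **Trial**$(Y,s)$ satisfies both*

$$|Y'|\le256\,|G|\,m/s\qquad\text{and}\qquad\operatorname{cost}(Y\setminus Y',G)\le24\,\mathrm{OPT}.$$

> **Algorithm Sample-and-Bid**
>
> Initialize $Y\leftarrow X$, $F\leftarrow\emptyset$ and $g\leftarrow\lceil n^{1/r}\rceil$. While $Y\ne\emptyset$, perform the following round.
>
> 1. Set $m\leftarrow|Y|$, $K\leftarrow\max(1,|F|)$ and $s\leftarrow\min(m,\,256gK)$.
> 2. Run $\lceil2\log_2n\rceil$ independent copies of **Trial**$(Y,s)$, sharing the same three passes.
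> 3. Among the copies with $|Y'|\le256|G|m/s$, choose one that minimizes $\operatorname{cost}(Y\setminus Y',G)$. If there is no such copy, abort.
> 4. Set $F\leftarrow F\cup G$ and $Y\leftarrow Y'$.
>
> Output $F$.

**Remark.** The set $Y$ is never stored. We recognize its points during a pass by applying the tests chosen in earlier rounds. Its size is known from the previous round.

We bound the passes and the cost first, and then the memory.

**Lemma 3.** *There are at most $r$ rounds. With probability at least $1-1/n$, the algorithm does not abort and $\operatorname{cost}(X,F)\le24r\cdot\mathrm{OPT}$.*

*Proof.* A round with $s=m$ is the last. In any other completed round we have $s=256gK$. The updated values $m'$ and $K'$ satisfy $K'\ge|G|$, so Step 3 gives

$$\frac{m'}{K'}\le\frac{256\,m}{s}=\frac1g\cdot\frac mK.$$

Initially $m/K=n\le g^r$. Hence, if round $r$ is reached, it has $m/K\le g$ and therefore $s=m$.

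Given any history, Lemma 2 shows that some copy in the current round satisfies both inequalities with probability at least $1-1/n^2$. Since $r\le n$, this happens in every round with probability at least $1-1/n$. In that case the algorithm does not abort, and each chosen copy has cost at most $24\,\mathrm{OPT}$. The chosen sets $Y\setminus Y'$ partition $X$, so $\operatorname{cost}(X,F)$ is at most the sum of these costs. □

**Lemma 4.** *If the algorithm outputs $k^*$ facilities, it uses $O(k^*n^{1/r}\log n)$ words.*

*Proof.* The set $F$ only grows, so $s\le256gk^*$ in every round. The parallel trials therefore use $O(gk^*\log n)$ words. The set $F$ and the tests describing $Y$ use $O(rk^*)=O(k^*\log n)$ words. □

Theorem 1 follows from Lemmas 3 and 4.

### 2.1 One trial in three passes

Fix $Y$, $m=|Y|$ and $s$. Define multipliers $\lambda_0,\dots,\lambda_m$, and the *bid* of a point $x\in Y$ at time $t$, by

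$$\lambda_0=0,\qquad\lambda_t=\lambda_{t-1}+\frac1{m-t+1},\qquad\beta_t(x)=\min_{i\in X}\big(d(x,i)+\lambda_tf_i\big).$$

Let $i_t(x)$ be the first point of the stream that attains the minimum. Note that $\beta_0(x)=0$ and that $\beta_t(x)$ is nondecreasing in $t$.

> **Algorithm Trial**$(Y,s)$
>
> 1. In the first pass, collect the first $s$ points $x_1,\dots,x_s$ of a uniformly random ordering of $Y$. Independently, collect $s$ points $z_1,\dots,z_s$, drawn uniformly from $Y$ with replacement.
> 2. In the second pass, find $i_t(x_t)$ and $\beta_t(x_t)$ for every $t\le s$.
> 3. Set $G_0=\emptyset$. For $t=1,\dots,s$, set $G_t=G_{t-1}\cup\{i_t(x_t)\}$ if $\beta_t(x_t)<d(x_t,G_{t-1})$, and set $G_t=G_{t-1}$ otherwise. Let $G=G_s$.
> 4. If $s=m$, let $Y'=\emptyset$. Otherwise let $h=\lfloor s/(32|G|)\rfloor$, and let $Y'$ consist of the points of $Y$ that are farther from $G$ than each of $z_1,\dots,z_h$. Ties in distance are broken by stream position, and $Y'=Y$ if $h=0$.
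> 5. In the third pass, compute $|Y'|$ and $\operatorname{cost}(Y\setminus Y',G)$.

Since $m$ is known, the positions within $Y$ to be sampled in Step 1 can be chosen before the pass. Step 2 keeps one running minimum for each $t$. Membership in $Y'$ is determined by $G$ and the farthest of $z_1,\dots,z_h$. Thus the trial has the space bounds stated earlier.

For the analysis, let $x_1,\dots,x_m$ be the whole random ordering, and let

$$U=\{x\in Y:\ \beta_s(x)<d(x,G)\}.$$

These are the points whose final service distance still exceeds their bid. The algorithm does not compute $U$.

**Lemma 5.** *The set $U$ is empty if $s=m$. For every $1\le s\le m$,*

$$\text{(a)}\quad\mathrm E\big[\operatorname{cost}(Y\setminus U,G)\big]\le6\,\mathrm{OPT},\qquad\qquad\text{(b)}\quad\mathrm E\big[\,|U|/|G|\,\big]\le4m/s.$$

*Proof.* For $t\le s$, let $A_t=\{x\in Y:\beta_t(x)<d(x,G_{t-1})\}$. This set is determined by $x_1,\dots,x_{t-1}$. Step $t$ opens a facility exactly when $x_t\in A_t$. That facility is new, because it is closer to $x_t$ than $G_{t-1}$ is.

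Bids rise and service distances fall, so

$$Y=A_1\supseteq A_2\supseteq\dots\supseteq A_s\supseteq U.$$

In particular, $|G|\ge1$. Whether or not step $t$ opens a facility, we have

$$d(x_t,G_t)\le\beta_t(x_t).\tag{1}$$

Hence $x_t$ belongs neither to $U$ nor to any later set $A_j$. This shows that $U=\emptyset$ if $s=m$. It also shows that, given $x_1,\dots,x_{t-1}$, each point of $A_t$ is drawn at step $t$ with probability $1/(m-t+1)$.

**(a)** Partition $Y$ into clusters according to the nearest facility of a fixed optimal solution for $X$. Consider a nonempty cluster $C$ with facility $c$. Let $x_T$ be its first point in the ordering, where $T$ may exceed $s$. Give each $x\in C$ the *budget*

$$b(x)=d(x,c)+2d(x_T,c)+\lambda_Tf_c.$$

The point $x_T$ is uniform in $C$. Since $\Pr[T=t]=\Pr[T\ge t]\cdot|C|/(m-t+1)$, we also have

$$\mathrm E[\lambda_T]=\sum_{t=1}^m\frac{\Pr[T\ge t]}{m-t+1}=\frac1{|C|}.$$

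The budgets in $C$ therefore have expected total $3\sum_{x\in C}d(x,c)+f_c$. Summing over clusters gives

$$\mathrm E\sum_{x\in Y}b(x)\le3\,\mathrm{OPT}.\tag{2}$$

For every $x\in C$ and $1\le t\le s$, we claim that

$$\min\{\beta_t(x),\ d(x,G_{t-1})\}\le b(x).\tag{3}$$

If $t\le T$, then $\beta_t(x)\le d(x,c)+\lambda_Tf_c\le b(x)$. If $t>T$, then (1) and the triangle inequality give

$$d(x,G_{t-1})\le d(x,x_T)+\beta_T(x_T)\le d(x,c)+2d(x_T,c)+\lambda_Tf_c=b(x).$$

This proves (3). We now charge the service cost and the opening cost to the budgets, once each.

*Service cost.* If $x\notin U$, then $d(x,G)\le\min\{\beta_s(x),d(x,G_{s-1})\}\le b(x)$.

*Opening cost.* Using $i_t(x)$ as a candidate in the minimum that defines $\beta_{t-1}(x)$ gives

$$\beta_t(x)-\beta_{t-1}(x)\ \ge\ (\lambda_t-\lambda_{t-1})f_{i_t(x)}\ \ge\ \frac{f_{i_t(x)}}{m-t+1}.$$

Given the past, the expected payment at step $t$ is the sum of the right-hand side over $x\in A_t$. Therefore

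$$\mathrm E\sum_{i\in G}f_i\ \le\ \mathrm E\sum_{x\in Y}\ \sum_{t:\,x\in A_t}\big(\beta_t(x)-\beta_{t-1}(x)\big).$$

The inner sum telescopes to $\beta_u(x)$, where $u$ is the last step with $x\in A_u$. Since $\beta_u(x)<d(x,G_{u-1})$, inequality (3) gives $\beta_u(x)\le b(x)$.

By (2), each of the two costs has expectation at most $3\,\mathrm{OPT}$. This proves (a).

**(b)** Let $I_t$ indicate that step $t$ opens a facility. Its conditional expectation given the past is

$$a_t=\frac{|A_t|}{m-t+1}\ge\frac{|U|}{m}.$$

The conditional expectation of $e^{-I_t}$ is $1-(1-1/e)a_t\le e^{-a_t/2}$. Conditioning one step at a time, we find that

$$Z=\sum_{t=1}^s\Big(\frac{a_t}2-I_t\Big)=\frac12\sum_{t=1}^sa_t-|G|$$

satisfies $\mathrm E[e^Z]\le1$. Since $|G|\ge1$,

$$\frac{s|U|}{m|G|}\le\frac{\sum_ta_t}{|G|}=2+\frac{2Z}{|G|}\le2+2e^Z.$$

Taking expectations proves (b). □

It remains to show that the computable set $Y'$ can stand in for $U$.

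*Proof of Lemma 2.* By Lemma 5(a) and Markov's inequality, $\operatorname{cost}(Y\setminus U,G)\le24\,\mathrm{OPT}$ with probability at least $3/4$. If $s=m$, then $Y'=U=\emptyset$ and we are done. Suppose that $s<m$. Fixing the random ordering fixes $G$, $U$ and $h$, and leaves the points $z_j$ independent and uniform.

Given the ordering, the probability that one of $z_1,\dots,z_h$ is among the $|U|$ points of $Y$ farthest from $G$ is at most

$$\frac{h|U|}m\le\frac{s|U|}{32\,m|G|}.$$

By Lemma 5(b), this event has overall probability at most $1/8$. When it does not occur, $Y\setminus Y'$ lies within the $m-|U|$ points nearest to $G$. Their total distance to $G$ is at most that of any other $m-|U|$ points of $Y$, so

$$\operatorname{cost}(Y\setminus Y',G)\le\operatorname{cost}(Y\setminus U,G).$$

Again given the ordering, the $j$th farthest point lies in $Y'$ with probability $(1-j/m)^h$. The conditional expectation of $|Y'|$ is thus at most

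$$m\int_0^1(1-v)^h\,dv=\frac m{h+1}\le\frac{32\,|G|\,m}s.$$

By Markov's inequality, $|Y'|>256|G|m/s$ with probability at most $1/8$.

The three failure probabilities sum to at most $1/4+1/8+1/8=1/2$. □

**Remark.** Exact arithmetic on the multipliers is unnecessary. Round each increment $1/(m-t+1)$ up to a multiple of $1/m$, which at most doubles it. The only change in the proof is that $\mathrm E[\lambda_T]\le2/|C|$, and (2) still holds.

Now suppose that costs and distances are integers, and that these integers and the point descriptions fit in $O(\log n+\log f_{\max})$ bits, where $f_{\max}=\max(2,\max_if_i)$. The algorithm then uses

$$O\big(k^*n^{1/r}\log n\,(\log n+\log f_{\max})\big)$$

bits. For such inputs, Chang's space bound is met even when it is read as a number of bits.

## 3 Conclusion

Chang's tradeoff follows from running one opening rule on a sample and postponing the farthest points. The same argument lowers the exponent in the space bound from $2/\ell$ to $1/(\ell-1)$ for $\ell>2$, and removes the dependence of the number of words on the opening costs.

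As in [2], the parameter $k^*$ refers to the algorithm's own output, so its value may differ between the two algorithms. We do not settle Chang's question of whether $k^*$ can be replaced by the size of an optimal solution. Our analysis also charges each round separately to OPT. It would be interesting to find an equally short argument whose approximation ratio does not grow with the number of rounds.
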